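# ON THE PRICE OF CONDITIONAL RISK CERTIFICATES IN SCENARIO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garatti and Campi showed that the risk of a scenario solution cannot be bounded conditionally on its complexity without extra information, such as a prior. We leave the distribution unknown, allow any randomized procedure in place of the standard one, and ask what a conditional guarantee costs. A procedure returns a decision and a risk certificate, which must be correct with probability at least $1-\beta$ given the decision. For nondegenerate convex programs with $d$ variables and $N\ge d/\epsilon$ scenarios, we determine exactly the best worst-case probability of correctly certifying risk $\epsilon$ at a cost no higher than that of the scenario solution. It equals the classical Beta bound times an explicit factor, which depends on how many scenarios the procedure may violate. A simple procedure attains this value, and one linear program in each dimension shows that no procedure exceeds it. For procedures that optimize over a subsample, conditioning on the complexity alone is asymptotically just as expensive, when $\epsilon$ is fixed and $N\epsilon-d$ is of order $\sqrt N$.

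**Key words.** scenario approach, conditional risk, selective inference, constraint discarding, minimax optimality

**MSC codes.** 90C15, 90C25, 62C20, 62G15

## 1. Introduction.

Suppose that a cost $c^Tx$ is to be minimized over a convex set $\mathcal X\subseteq\mathbb R^d$ under an uncertain convex constraint $x\in\mathcal X_\delta$. The distribution $\mathbb P$ of $\delta\in\Delta$ is unknown, and one observes $N$ independent *scenarios* $\delta_1,\dots,\delta_N$. For $I\subseteq\{1,\dots,N\}$, consider

$$\min_{x\in\mathcal X}\ c^Tx\qquad\text{subject to } x\in\bigcap_{i\in I}\mathcal X_{\delta_i}. \tag{1.1}$$

*Assumption* 1.1 (existence and uniqueness). Problem (1.1) has a solution for every finite list of scenarios, including the empty one. Ties are resolved by minimizing fixed convex functions in succession, which leaves a unique solution $x_I^*$. ⋆

By a *program* we mean a cost, a family of sets $\mathcal X,\mathcal X_\delta$, and a tie-break rule satisfying Assumption 1.1. All maps and events are assumed measurable.

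DEFINITION 1.2 (risk, complexity, nondegeneracy). *The risk of $x$ is $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. The support set of $I$ is $\{i\in I: x^*_{I\setminus\{i\}}\ne x_I^*\}$, and its cardinality $s_I^*$ is the complexity. The distribution $\mathbb P$ is nondegenerate if, for every sample size, the support set alone almost surely gives the same solution as the whole sample.* ⋆

We write $x_n^*,s_n^*$ when $I=\{1,\dots,n\}$. The standard scenario solution is $x_N^*$.

### 1.1. Previous results.

For $j=1,\dots,N$, denote the distribution function and the density of the Beta$(j,N-j+1)$ law by

$$F_j(v)=\sum_{i=j}^N\binom Ni v^i(1-v)^{N-i},\qquad f_j(v)=N\binom{N-1}{j-1}v^{j-1}(1-v)^{N-j}.$$

The complexity never exceeds $d$ [3]. For $N\ge d$ and every nondegenerate $\mathbb P$,

$$\mathbb P^N\{V(x_N^*)\le\epsilon\}\ge F_d(\epsilon). \tag{1.2}$$

Equality holds for *fully supported* problems, those with $s_n^*=d$ almost surely for all $n\ge d$; see [4] and [1, Corollaries 4.5 and 4.6]. The wait-and-judge theory [6] lets $\epsilon$ depend on $s_N^*$, and Calafiore [2] recently found a sharp form of it.

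These guarantees average over all samples, and they can fail completely on the samples that lead to a particular kind of solution. In [10, Example 1.5], Garatti and Campi construct a program with two variables in which $s_N^*=1$ forces a risk as close to 1 as desired. They recover conditional statements by placing a prior on the distribution of the complexity. Calafiore [1] expresses the conditional law of the risk through the probabilities $\mathbb P^n\{s_n^*=h\}$, $n\ge N$, which again have to be supplied.

Both remedies keep the procedure and add knowledge about $\mathbb P$. One can instead change the procedure. Hold-out validation does so: a confidence bound computed from scenarios that were not used for optimization is valid given the solution. In selective inference, it is known for parametric models that such data splitting can be improved upon, and that randomization helps [9, 13, 15]. To our knowledge, the best possible conditional guarantee in scenario optimization has not been studied.

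### 1.2. The results of this paper.

We allow the following class of procedures.

DEFINITION 1.3 (procedure). *A procedure is a possibly randomized map from $(\delta_1,\dots,\delta_N)$ to a decision $\hat x\in\mathcal X$ and a certificate $\hat\epsilon\in[0,1]$. It may depend on the program, but not on $\mathbb P$. It has budget $L$ if $\hat x$ almost surely violates at most $L$ of the $N$ scenario constraints. It is a subsample procedure if it selects a set $\hat I$ and returns $\hat x=x^*_{\hat I}$, in which case we put $\hat s=s^*_{\hat I}$.* ⋆

Budget $L=N$ is no restriction. The symbol $\mathrm P$ refers jointly to the scenarios and the randomization. Fix $\epsilon,\beta\in(0,1)$.

DEFINITION 1.4 (validity and success). *Let $Y$ be $\hat x$, $\hat s$, or $(\hat x,\hat s)$. A procedure is valid given $Y$ if, for every nondegenerate $\mathbb P$,*

$$\mathrm P\{V(\hat x)>\hat\epsilon\mid Y\}\le\beta\quad\text{almost surely.} \tag{1.3}$$

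*It succeeds when $c^T\hat x\le c^Tx_N^*$ and $V(\hat x)\le\hat\epsilon\le\epsilon$.* ⋆

*Remark* 1.5 (what is conditioned on). Suppose a decision is implemented only if its cost is acceptable, or only if its complexity is low. Under validity given $(\hat x,\hat s)$, the certificate of an implemented decision is wrong with probability at most $\beta$, however rarely implementation occurs. Since this holds for each nondegenerate $\mathbb P$, it also holds under every prior on such distributions.

As with any confidence bound, hold-out bounds included, the certificate is random and is *not* conditioned on. Thus (1.3) does not cover selection based on $\hat\epsilon$, and it does not contradict [10]. ⋆

Validity alone is achieved by $\hat\epsilon=1$. The question is how likely a valid procedure can be to succeed. Throughout sections 2 and 3 we assume $N\epsilon\ge d$ and, for an integer $L\ge0$, define

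$$m=\min\{L,\lfloor N\epsilon\rfloor+1-d\},\qquad \Lambda=\frac{f_d(\epsilon)}{f_{d+m}(\epsilon)},\qquad \theta=\frac{\beta}{\beta+(1-\beta)\Lambda}. \tag{1.4}$$

Our main result, which combines Theorems 2.2 and 3.1, is

$$\inf_{\text{programs in }\mathbb R^d}\ \ \sup_{\substack{\text{procedures with budget }L\\ \text{valid given }\hat x}}\ \ \inf_{\mathbb P\text{ nondegenerate}}\ \mathrm P\{\text{success}\}=\theta\,F_d(\epsilon). \tag{1.5}$$

Compared with (1.2), conditional validity therefore costs exactly the factor $\theta$. With $L=0$ this factor is $\beta$, so a useful procedure must sometimes violate observed constraints. With no budget restriction, $N\epsilon=d+O(\sqrt d)$ suffices for any fixed $\beta$ and any fixed success probability below 1.

Section 4 returns to the conditioning used in [10]. For subsample procedures, it shows that validity given $\hat s$ alone has the same price in the central limit regime. Section 5 shows that hold-out validation based on the violation count needs $N\epsilon-d$ to be of order at least $d^{2/3}$.

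## 2. A conditionally valid procedure.

A decision with risk above $\epsilon$ is much more likely to violate $m$ scenarios than to violate none. The idea is to return, occasionally and with the trivial certificate, a solution that violates $m$ scenarios. Any given high-risk decision is then returned mostly on these occasions.

We shall use the two expressions

$$\Lambda=\prod_{j=d}^{d+m-1}\frac{j(1-\epsilon)}{(N-j)\epsilon}=\frac{\binom{d+m-1}{m}}{\binom{N-d}{m}}\left(\frac{1-\epsilon}{\epsilon}\right)^m. \tag{2.1}$$

Note that $m\le N-d$. Also, $f_{j+1}(\epsilon)\ge f_j(\epsilon)$ exactly when $j\le N\epsilon$, so that

$$f_{d+m}(\epsilon)=\max_{1\le j\le \min\{N,\,d+L\}}f_j(\epsilon). \tag{2.2}$$

Call $B\subseteq\{1,\dots,N\}$ a *basis* if $s_B^*=|B|$. For any $I$, let $\ell(I)$ be the number of constraints, among all $N$, that $x_I^*$ violates. The next lemma is standard; compare [8, 11].

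LEMMA 2.1. *Let $\mathbb P$ be nondegenerate. Almost surely, for all $I$ and $B$, the support set of $I$ is $B$ if and only if $B$ is a basis, $B\subseteq I$, and $x_B^*$ satisfies all constraints in $I$. Consequently,*

$$\sum_{B\text{ basis}}\rho^{|B|}(1-\rho)^{\ell(B)}=1,\qquad 0\le\rho\le1. \tag{2.3}$$

*Proof.* If $J\subseteq I$ and $x_J^*$ is feasible for $I$, then every set between $J$ and $I$ has solution $x_J^*$. In particular, $J$ contains the support set of $I$.

Let $B$ be the support set of $I$. Nondegeneracy gives $x_B^*=x_I^*$. By the observation above, no proper subset of $B$ has this solution, so $B$ is a basis.

Conversely, suppose the three conditions hold. The support set $B'$ of $I$ then satisfies $B'\subseteq B$ and $x_{B'}^*=x_I^*=x_B^*$. Hence $B'$ contains the support set of $B$, which is $B$.

Finally, retain each index independently with probability $\rho$. The summand in (2.3) is the probability that the retained set has support set $B$. □

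Consider the following subsample procedure, in which $\rho=d/(d+m)$.

1. With probability $\theta$, return $\hat I=\{1,\dots,N\}$ and $\hat\epsilon=\epsilon$.
2. Otherwise, set $\hat\epsilon=1$ and repeat the following trial until it is accepted. Form $I$ by retaining each index independently with probability $\rho$, and solve (1.1). Toss a coin with probability $\rho$ of heads until $d-s_I^*$ heads have appeared, and let $G$ be the number of tails. If $\ell(I)+G=m$, accept and return $\hat I=I$.

Random subsamples with a prescribed number of violations were used by Cannon [7] to obtain unconditional bounds. The coin tosses pad the complexity up to $d$, much as auxiliary marks do in [1, Corollary 4.6]. The coefficient $\binom{d+m-1}{m}$ is familiar from [5, 8].

THEOREM 2.2. *Let $N\epsilon\ge d$. For every program, the above procedure has budget $L$ and is valid given $(\hat x,\hat s)$, hence also given $\hat x$ or $\hat s$ alone. For every nondegenerate $\mathbb P$, it succeeds with probability at least $\theta F_d(\epsilon)$, and step 2 takes at most $(d+m)(d+m+1)/d$ trials on average.*

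*Proof.* We first study step 2 for a fixed sample to which Lemma 2.1 applies. For $z\in[0,1]$, put $r=1-(1-\rho)z$. In one trial, the generating function of $\ell(I)+G$ is

$$\sum_B\rho^{|B|}(1-\rho)^{\ell(B)}z^{\ell(B)}\left(\frac\rho r\right)^{d-|B|}=\left(\frac\rho r\right)^d\sum_Br^{|B|}(1-r)^{\ell(B)}=\left(\frac\rho r\right)^d.$$

So $\ell(I)+G$ is negative binomial whatever the sample, and the acceptance probability is

$$\binom{d+m-1}{m}\rho^d(1-\rho)^m=\frac d{d+m}\binom{d+m}{d}\rho^d(1-\rho)^m\ge\frac{d}{(d+m)(d+m+1)}.$$

The inequality holds because $d$ is a mode of the Binomial$(d+m,\rho)$ law. This bounds the expected number of trials. Accepted solutions have $\ell(I)\le m\le L$, which gives the budget.

Let $B$ be a basis with $\ell(B)=m$. A trial has support set $B$ and is accepted with probability $\rho^{|B|}(1-\rho)^m\rho^{d-|B|}$. Therefore

$$\text{step 2 returns a set with support set }B\text{ with probability }\binom{d+m-1}{m}^{-1}. \tag{2.4}$$

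We now prove validity. For $h\le d$ and a Borel set $A\subseteq\mathcal X$, we must show that

$$w:=\mathrm P\{V(\hat x)>\hat\epsilon,\ \hat x\in A,\ \hat s=h\}\le\beta\,\mathrm P\{\hat x\in A,\ \hat s=h\}. \tag{2.5}$$

Errors occur only in step 1 and only where $V>\epsilon$, so we may assume that $V>\epsilon$ on $A$. Define the measure $\nu_h(\cdot)=\mathbb P^h\{x_h^*\in\cdot\,,\ s_h^*=h\}$. By Lemma 2.1 and independence,

$$w=\theta\binom Nh\int_A(1-V)^{N-h}\,\mathrm d\nu_h.$$

Let $w'$ be the probability that step 2 is used and gives $\hat x\in A$ and $\hat s=h$. Counting only the bases with $\ell(B)=m$ and using (2.4), we get

$$w'\ge\frac{1-\theta}{\binom{d+m-1}{m}}\binom Nh\int_A\binom{N-h}{m}V^m(1-V)^{N-h-m}\,\mathrm d\nu_h.$$

On $A$, the integrand is at least $\binom{N-d}{m}\big(\frac{\epsilon}{1-\epsilon}\big)^m(1-V)^{N-h}$. By (2.1) and (1.4),

$$w'\ge\frac{1-\theta}{\theta\Lambda}\,w=\frac{1-\beta}{\beta}\,w.$$

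This says $w\le\beta(w+w')$, which is (2.5).

Finally, the procedure succeeds whenever step 1 is used and $V(x_N^*)\le\epsilon$. By (1.2), this has probability at least $\theta F_d(\epsilon)$. □

### 2.1. An explicit sample size.

COROLLARY 2.3. *Let $\eta\in(0,1)$ and $L=N$. The procedure succeeds with probability at least $1-\eta$ for every nondegenerate $\mathbb P$ if*

$$N\ge\frac1\epsilon\left(d+\sqrt{2d\ln\frac1{\beta\eta}}+\ln\frac1{\beta\eta}\right). \tag{2.6}$$

*Proof.* Put $\lambda=N\epsilon$ and $g=\lambda-d-d\ln(\lambda/d)$. For $j\le\lambda$, the factor with index $j$ in (2.1) is at most $j/\lambda$. Hence

$$\ln\frac1\Lambda\ge\sum_{j=d}^{\lfloor\lambda\rfloor}\ln\frac\lambda j\ge\int_d^\lambda\ln\frac\lambda t\,\mathrm dt=g.$$

The Chernoff bound gives $1-F_d(\epsilon)\le e^{-g}$. Thus

$$\theta F_d(\epsilon)\ge\frac{\beta(1-e^{-g})}{\beta+(1-\beta)e^{-g}}\ge1-\frac{e^{-g}}{\beta}.$$

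Let $a=d^{-1}\ln\frac1{\beta\eta}$. Since $g$ increases with $\lambda\ge d$ and $\ln(1+\sqrt{2a}+a)\le\sqrt{2a}$, condition (2.6) implies $g\ge da$. That is, $e^{-g}\le\beta\eta$. □

## 3. A matching bound for all procedures.

THEOREM 3.1. *For each $d$ there is a linear program in $d$ variables, with two inequalities per scenario, that has the following property. For all $N,\epsilon,\beta,L$ with $N\epsilon\ge d$, every procedure that has budget $L$ and is valid given $\hat x$ satisfies*

$$\inf_{\mathbb P\text{ nondegenerate}}\mathrm P\{\text{success}\}\le\theta F_d(\epsilon).$$

The decision may be any point of $\mathcal X$, and the certificate may use every feature of the data. Before the proof, we record the resulting trade-off between violated scenarios and extra data.

COROLLARY 3.2. *Let $N\epsilon\ge d$ and $\eta\in(0,1)$. If a procedure as in Theorem 3.1 succeeds with probability at least $1-\eta$ for every nondegenerate $\mathbb P$, then*

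$$L\,(N\epsilon-d)\ \ge\ (1-\epsilon)\,d\,\ln\frac{(1-\beta)(1-\eta)}{\beta\eta}.$$

*Proof.* Theorem 3.1 gives $\theta\ge1-\eta$, that is, $1/\Lambda\ge(1-\beta)(1-\eta)/(\beta\eta)$. The factors in (2.1) increase with $j$, so

$$\ln\frac1\Lambda\le m\ln\frac{(N-d)\epsilon}{d(1-\epsilon)}\le L\,\frac{N\epsilon-d}{d(1-\epsilon)}.\qquad\square$$

For fixed $\epsilon,\beta,\eta$ with $\beta+\eta<1$, a sample size as in (2.6) therefore requires a budget of order at least $\sqrt d$.

### 3.1. A hardest linear program.

Let $x=(t,Q)$, where $t\in\mathbb R$ and $Q$ is a monic polynomial of degree $d-1$. This makes $d$ variables. The cost is $t$. Define weights

$$W_0=1,\qquad W_k=3d\,[k(k+1)]^{d-1}W_{k-1}.$$

A scenario is a pair $\delta=(k,u)$, consisting of an integer *node* $k>d$ and a *mark* $u\in(1,2)$. Set

$$\mathcal X=\{x:W_k|Q(1/k)|\le t,\ k=1,\dots,d\},\qquad \mathcal X_{(k,u)}=\{x:uW_k|Q(1/k)|\le t\}. \tag{3.1}$$

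The weights grow so fast that every decision acts essentially as a threshold on the nodes.

LEMMA 3.3. *For $x=(t,Q)\in\mathcal X$, the set $\{k\ge1:W_k|Q(1/k)|\le t\}$ is finite. Let $\tau=\tau(x)$ be its $d$th largest element.*

(a) *We have $t\ge3W_{\tau-1}$. The decision $x$ satisfies all constraints with node below $\tau$. It violates all constraints with node above $\tau$, except possibly at $d-1$ nodes.*

(b) *Given a finite list of scenarios, let $k_1>\dots>k_d$ be the $d$ largest distinct numbers among its nodes and $1,\dots,d$. The solution exists, is unique, and has $t\le2W_{k_d}$ and $\tau=k_d$.*

(c) *If the marks are distinct, the support set consists of one scenario for each $k_i>d$, namely the one with node $k_i$ and largest mark. These scenarios alone give the same solution.*

*Proof.* Suppose $W_{k_i}|Q(1/k_i)|\le t$ for some integers $k_1>\dots>k_d\ge1$. Put $\Pi_i=\prod_{j\ne i}(1/k_i-1/k_j)$, so that $[k_i(k_i+1)]^{1-d}\le|\Pi_i|\le1$. Lagrange's formula reads

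$$Q(\xi)=\sum_{i=1}^d\frac{Q(1/k_i)}{\Pi_i}\prod_{j\ne i}(\xi-1/k_j).$$

It bounds both the leading coefficient of $Q$ and its values on $[0,1]$:

$$\max\Big\{1,\ \max_{[0,1]}|Q|\Big\}\le\sum_{i=1}^d\frac{|Q(1/k_i)|}{|\Pi_i|}\le\frac{t}{3W_{k_d-1}}. \tag{3.2}$$

So $t\ge3W_{k_d-1}$, which proves finiteness. Moreover, $2W_k|Q(1/k)|\le2t/3<t$ for all $k<k_d$. Taking $k_d=\tau$ gives the first two claims of (a). The third follows from the definition of $\tau$ and $u>1$.

For (b), let $\omega_i$ be the largest weight $uW_{k_i}$ in the list at node $k_i$, or $W_{k_i}$ if $k_i\le d$. First minimize $t$ subject only to $\omega_i|Q(1/k_i)|\le t$, $i=1,\dots,d$. Monic polynomials correspond bijectively to values $Q(1/k_i)$ with $\sum_iQ(1/k_i)/\Pi_i=1$. The minimizer is therefore unique, makes all $d$ constraints active, and has

$$t=\Big(\sum_i\frac1{\omega_i|\Pi_i|}\Big)^{-1}\le2W_{k_d}.$$

By (3.2), it satisfies all remaining constraints, including those of $\mathcal X$, so it solves the full problem. Clearly $\tau\ge k_d$, and $\tau>k_d$ would give $t\ge3W_{k_d}$.

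For (c), all constraints other than these $d$ hold strictly. Suppose the $i$th is removed, and let $Q_i(\xi)=\prod_{j\ne i}(\xi-1/k_j)$. For small $a>0$, the point $((1-a)t,(1-a)Q+aQ_i)$ is feasible and cheaper. So the listed scenarios are of support. By the proof of (b), every sublist containing them has the same solution. □

### 3.2. Proof of Theorem 3.1.

We use program (3.1) and fix a procedure as in the theorem. Write $\tau=\tau(\hat x)$ and

$$E=\{\hat\epsilon\le\epsilon,\ c^T\hat x\le c^Tx_N^*\}.$$

*Step 1: reduction to ranks.* We use Ramsey's theorem to find nodes on which the procedure depends essentially only on their order, a device employed for decision trees in [14].

For a set $S$ of $N$ nodes, let $\mathrm P_S$ be the law of the experiment when the nodes are the elements of $S$ in uniformly random order and the marks are independent and uniform. Fix $K\ge2N+1$. Color each set of nodes $T=\{k_0>\dots>k_N\}$ by the numbers

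$$\mathrm P_{T\setminus\{k_i\}}\{\tau<k_i,\ E\},\qquad \mathrm P_{T\setminus\{k_i\}}\{\tau<k_i,\ E^c\},\qquad i=0,\dots,N,$$

each rounded down to a multiple of $1/K$. There are finitely many colors. By Ramsey's theorem, there is a set $H_K$ of $K$ nodes all of whose $(N+1)$-subsets have the same color $(p_i^K,q_i^K)_{i=0}^N$.

Thus, if $S\subset H_K$ and exactly $i$ elements of $S$ lie above $k\in H_K\setminus S$, then $\mathrm P_S\{\tau<k,E\}$ is within $1/K$ of $p_i^K$. The same holds for $E^c$ and $q_i^K$. Let $K\to\infty$ along a subsequence on which $p_i^K\to p_i$ and $q_i^K\to q_i$.

Take $S\subset H_K$ with an unused element of $H_K$ in each of its $N+1$ gaps. Testing with these elements gives the following properties.

- The sequences $p_i$ and $q_i$ are nonincreasing, and $p_0+q_0\le1$.
- We have $p_0=\dots=p_{d-1}$. Indeed, by Lemma 3.3(a) and (b), on $E$ the threshold $\tau$ is at most the $d$th largest element of $S$. So $E$ implies $\tau<k$ whenever $i\le d-1$.
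- We have $q_i=0$ for $i\ge d+L$. Indeed, by Lemma 3.3(a), $\tau<k$ would force at least $i-(d-1)>L$ violations.

Put $a_j=p_{j-1}-p_j$ and $e_j=q_{j-1}-q_j$ for $j=1,\dots,N$. These numbers are nonnegative, and

$$a_j=0\ \ (j<d),\qquad \sum_ja_j\le p_0,\qquad e_j=0\ \ (j>d+L),\qquad\sum_je_j\le1-p_0. \tag{3.3}$$

*Step 2: the limiting law of the risk.* Let $\mathbb P_K$ draw the node uniformly from $H_K$ and the mark uniformly and independently. It is nondegenerate by Lemma 3.3(c). By Lemma 3.3(a), $V(\hat x)$ is within $d/K$ of

$$\tilde V=\frac1K\,|\{k\in H_K:k>\tau\}|.$$

For $v\in(0,1)$, we have $\tilde V\ge v$ exactly when $\tau<k(v)$, where $k(v)$ is the $\lceil vK\rceil$th largest element of $H_K$. With probability tending to 1, the sampled nodes are distinct and differ from $k(v)$. Given their set $S$, the experiment has law $\mathrm P_S$. The number of sampled nodes above $k(v)$ converges in law to Binomial$(N,v)$. Hence

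$$\mathrm P\{\tilde V\ge v,\ E\}\to\sum_{i=0}^Np_i\binom Niv^i(1-v)^{N-i}=p_0-\sum_ja_jF_j(v).$$

The limit is continuous in $v$, so $\tilde V\ge v$ can be replaced by $V(\hat x)>v$. Treating $E^c$ in the same way, we obtain

$$\mathrm P\{V(\hat x)>v,E\}\to p_0-\sum_ja_jF_j(v),\qquad \mathrm P\{V(\hat x)>v,E^c\}\to q_0-\sum_je_jF_j(v). \tag{3.4}$$

Testing with the largest element of $H_K$ also gives $\mathrm P(E)\to p_0$. Success implies $E$ and $V(\hat x)\le\epsilon$. Therefore

$$\limsup_K\ \mathrm P\{\text{success}\}\le\Sigma:=\sum_{j\ge d}a_jF_j(\epsilon).$$

*Step 3: the constraint imposed by validity.* For $\epsilon<\epsilon'<1$, the event $J=\{\epsilon<V(\hat x)\le\epsilon'\}$ is determined by $\hat x$, and the certificate is wrong on $J\cap E$. So (1.3) gives $(1-\beta)\mathrm P(J\cap E)\le\beta\,\mathrm P(J\cap E^c)$. Pass to the limit using (3.4), divide by $\epsilon'-\epsilon$, and let $\epsilon'\downarrow\epsilon$. Together with (3.3) and (2.2), this yields

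$$(1-\beta)\sum_ja_jf_j(\epsilon)\le\beta\sum_je_jf_j(\epsilon)\le\beta(1-p_0)f_{d+m}(\epsilon). \tag{3.5}$$

The ratio

$$\frac{F_j(\epsilon)}{f_j(\epsilon)}=\int_0^\epsilon\Big(\frac v\epsilon\Big)^{j-1}\Big(\frac{1-v}{1-\epsilon}\Big)^{N-j}\mathrm dv$$

is nonincreasing in $j$. Hence $\Sigma\le\frac{F_d(\epsilon)}{f_d(\epsilon)}\sum_ja_jf_j(\epsilon)$. Also $\Sigma\le p_0F_d(\epsilon)$, because $F_j\le F_d$ for $j\ge d$. By (3.5),

$$\Sigma\le F_d(\epsilon)\min\left\{p_0,\ \frac{\beta(1-p_0)}{(1-\beta)\Lambda}\right\}\le\theta F_d(\epsilon). \tag{3.6}$$

The last inequality holds because the first entry of the minimum increases with $p_0$, the second decreases, and they agree at $p_0=\theta$. □

## 4. Conditioning on the complexity alone.

Validity given $\hat s$ is a much weaker requirement than validity given $(\hat x,\hat s)$. It involves only $d+1$ events, and for a fully supported problem $s_N^*$ is constant. Nevertheless, its worst-case price is asymptotically the same. Define

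$$S_{N,d}=\inf_{\text{programs in }\mathbb R^d}\ \ \sup_{\substack{\text{subsample procedures}\\ \text{valid given }\hat s}}\ \ \inf_{\mathbb P\text{ nondegenerate}}\mathrm P\{\text{success}\},$$

with no budget restriction. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$.

THEOREM 4.1. *Fix $\epsilon,\beta\in(0,1)$ and put $\sigma_N=\sqrt{\epsilon(1-\epsilon)/N}$. Let $N,d\to\infty$ with $(\epsilon-d/N)/\sigma_N\to y\in(0,\infty)$. Then $S_{N,d}$ and the value (1.5) with $L=N$ both converge to*

$$\Psi:=\frac{\beta\,\Phi(y)}{\beta+(1-\beta)e^{-y^2/2}}.$$

The proof spends a bounded number of variables to make the complexity encode the position of the threshold $\tau$. Conditioning on $\hat s$ then has the same effect as conditioning on a narrow interval of risks.

*Proof.* The de Moivre–Laplace theorem and its local form give $F_d(\epsilon)\to\Phi(y)$ and $\Lambda\to e^{-y^2/2}$. So the value (1.5) tends to $\Psi$, and Theorem 2.2 gives $\liminf S_{N,d}\ge\Psi$. It remains to bound the upper limit.

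*Step 1: the program.* Fix an integer $R>\max\{y,1\}$, and put $\kappa=1/R$, $C=R^2$, and $d_0=d-C$. Take program (3.1) with $d_0$ in place of $d$. Choose disjoint blocks $H_0,\dots,H_C$ of $N^2$ nodes each, with $H_j$ entirely above $H_{j+1}$, and let $\bar k_j=\max H_j$.

Add variables $z_1,\dots,z_C\ge0$, and break ties by minimizing $\sum_jz_j$. Add also scenarios of a second type. Each consists of a *channel* $j\in\{1,\dots,C\}$ and a mark $u\in(1,2)$, and imposes

$$t+z_j\ge(1+u)W_{\bar k_j}.$$

These constraints do not affect the optimal $(t,Q)$. By Lemma 3.3, each solution has $3W_{\tau-1}\le t\le2W_\tau$. If $\tau>\bar k_j$, every constraint of channel $j$ holds at $z_j=0$. If $\tau\le\bar k_j$, none does. In the latter case, either the channel contributes exactly one support constraint, or it is absent from the subsample and all its constraints are violated.

Every distribution with atomless marks is therefore nondegenerate. If $\tau\in H_j$, the complexity is $d_0+j$ unless one of the channels $1,\dots,j$ is absent.

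*Step 2: the distributions.* For $i=1,\dots,C$, put $\mu_i=(2-i)\kappa$. For large $N$, let $\mathbb P_i$ give mass $\epsilon+\mu_i\sigma_N$ to $H_0$ and mass $\kappa\sigma_N$ to each of $H_1,\dots,H_C$. The remaining mass is split equally among the channels. Nodes are uniform within blocks, and marks are uniform and independent.

For each $N$, take any subsample procedure valid given $\hat s$, and write $\mathrm P_i$ for the law of the experiment under $\mathbb P_i$. Consider the disjoint events

$$E_j=\{\hat\epsilon\le\epsilon,\ \tau\in H_j,\ \hat s=d_0+j\},\qquad D_j=\{\hat s=d_0+j\}\setminus E_j,\qquad j=0,\dots,C.$$

Under $\mathbb P_i$ and for large $N$, Lemma 3.3(a) gives two facts.

- If $\tau\le\bar k_i$, then $V(\hat x)\ge\epsilon+\kappa\sigma_N-d/N^2>\epsilon$.
- If $\tau\in H_j$ and $\hat s\ne d_0+j$, then $j\ge1$ and a whole channel is violated. So $V(\hat x)\ge\epsilon+(1-\epsilon)/C-o(1)>\epsilon$.

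Thus success implies $E_0\cup\dots\cup E_{i-1}$, while the certificate is wrong on $E_i$. Applying validity on $\{\hat s=d_0+i\}$, we obtain

$$\mathrm P_i\{\text{success}\}\le\sum_{j<i}\mathrm P_i(E_j),\qquad(1-\beta)\mathrm P_i(E_i)\le\beta\,\mathrm P_i(D_i). \tag{4.1}$$

*Step 3: the Gaussian limit.* Let $n_j$ count the scenarios in $H_j$, let $n'$ count those of the second type, and put $Z=(n_0/N-\epsilon)/\sigma_N$ and $p'=1-\epsilon-C\kappa\sigma_N$. Under $\mathrm P_2$, the variable $Z$ is asymptotically standard normal. Moreover, $n_j=N\kappa\sigma_N+o_P(\sqrt N)$ for $j\ge1$, and so $n'=Np'-N\sigma_NZ+o_P(\sqrt N)$. A second-order expansion gives

$$\ln\frac{\mathrm{dP}_i}{\mathrm{dP}_2}=n_0\ln\Big(1+\frac{\mu_i\sigma_N}{\epsilon}\Big)+n'\ln\Big(1-\frac{\mu_i\sigma_N}{p'}\Big)=\mu_iZ-\frac{\mu_i^2}2+o_P(1).$$

Pass to a subsequence along which $\min_i\mathrm P_i\{\text{success}\}$ tends to its upper limit $\Sigma$, and along which $Z$ and the indicators of the $E_j,D_j$ converge jointly in law under $\mathrm P_2$. In the limit law, let $a_j(z)$ and $e_j(z)$ be the conditional probabilities of $E_j$ and $D_j$ given $Z=z$. Then $\sum_j(a_j+e_j)\le1$.

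On $E_j$ we have $n_0+\dots+n_j\ge d_0$. Hence we may take

$$a_j(z)=0\quad\text{when } z+j\kappa<-y. \tag{4.2}$$

By Le Cam's third lemma [16, Theorem 6.6], the limit law under $\mathrm P_i$ has density $e^{\mu_iz-\mu_i^2/2}$ with respect to the limit law under $\mathrm P_2$. So (4.1) becomes, for $i=1,\dots,C$,

$$\Sigma\le\int\sum_{j<i}a_j(z)\,\varphi(z-\mu_i)\,\mathrm dz, \tag{4.3}$$

$$(1-\beta)\int a_i(z)\varphi(z-\mu_i)\,\mathrm dz\le\beta\int e_i(z)\varphi(z-\mu_i)\,\mathrm dz. \tag{4.4}$$

*Step 4: averaging over $i$.* Below, constants in $O(\cdot)$ depend only on $y$ and $\beta$. Let $\Omega=[-R,-y)$, on which $a_0=0$ by (4.2), and put $p=R^{-1}\int_\Omega\sum_ja_j\,\mathrm dz$.

The $\mu_i$ lie in $[-R,1]$ with spacing $\kappa$. Hence $\kappa\sum_i\varphi(z-\mu_i)$ and $\max_i\varphi(z-\mu_i)$ are at most 2 and have Gaussian tails outside $[-R,1]$. Their integrals over the complement of $\Omega$ are thus $O(1)$. Since $\varphi$ is unimodal, comparison with an integral also gives

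$$\kappa\sum_{i>j}\varphi(z-\mu_i)\le\bar\Phi(z+j\kappa)+2\kappa\varphi(0).$$

Averaging (4.3) over $i$, and noting that $1/C=\kappa/R$, we find

$$\Sigma\le A+O(\kappa),\qquad A:=\frac1R\int_\Omega\sum_{j\ge1}a_j(z)\,\bar\Phi(z+j\kappa)\,\mathrm dz.$$

By (4.2), $A\le p\,\Phi(y)$. Next, the Mills ratio $\bar\Phi/\varphi$ is decreasing, $\varphi$ is Lipschitz, and $z+j\kappa=z-\mu_j+2\kappa$. Using (4.2) and then (4.4), we get

$$\begin{aligned}
A&\le\frac{\Phi(y)}{\varphi(y)}\cdot\frac1R\int_\Omega\sum_{j\ge1}a_j(z)\varphi(z-\mu_j)\,\mathrm dz+O(\kappa)\\
&\le\frac{\Phi(y)}{\varphi(y)}\cdot\frac{\beta}{1-\beta}\cdot\frac1R\int_{\mathbb R}\sum_{j\ge1}e_j(z)\varphi(z-\mu_j)\,\mathrm dz+O(\kappa)\\
&\le\frac{\Phi(y)}{\varphi(y)}\cdot\frac\beta{1-\beta}\,\varphi(0)(1-p)+O(\kappa).
\end{aligned}$$

As in (3.6), with $e^{-y^2/2}$ in place of $\Lambda$, the two bounds on $A$ give $\Sigma\le\Psi+O(\kappa)$. The procedures were arbitrary, so $\limsup S_{N,d}\le\Psi+O(1/R)$. Letting $R\to\infty$ completes the proof. □

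## 5. A comparison with hold-out validation and an example.

A *hold-out procedure* fixes $n$ with $d\le n<N$ and returns $\hat x=x_n^*$ and $\hat\epsilon=U(\ell)$. Here $\ell$ counts the violations among the remaining $r=N-n$ scenarios, and $U$ is any upper confidence bound of level $1-\beta$ for a binomial parameter. Such a procedure is valid given $(\hat x,\hat s)$.

PROPOSITION 5.1. *Let $\beta\le1/6$ and $\epsilon\le1/2$. If a hold-out procedure succeeds with probability at least $5/6$ on a fully supported problem, then $N\epsilon\ge(d-1)+(d-1)^{2/3}$.*

*Proof.* Let $\psi(v)$ be the probability that $U(\ell)\le\epsilon$ when $\ell$ is Binomial$(r,v)$. Then $\psi(v)\le\beta$ for $v>\epsilon$, so $\psi(\epsilon)\le1/6$ by continuity.

Put $v_0=(d-1)/n$. An integer mean of a binomial law is also its median [12], so equality in (1.2), at sample size $n$, gives $\mathrm P\{V(x_n^*)\ge v_0\}\ge1/2$. Hence $\psi(v)\ge2/3$ for some $v\in[v_0,\epsilon]$, since otherwise failure would have probability above $1/6$.

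The laws Binomial$(r,v)$ and Binomial$(r,\epsilon)$ are thus at total variation distance at least $1/2$. Pinsker's inequality and the chi-square bound on the relative entropy of Bernoulli laws give

$$\frac12\le\frac{r(\epsilon-v)^2}{\epsilon(1-\epsilon)},\qquad\text{so}\qquad \epsilon\ge v_0+\frac12\sqrt{\epsilon/r}.$$

With $\alpha=r/N$, it follows that $N\epsilon\ge d-1$, and then that

$$N\epsilon\ge(d-1)(1+\alpha)+\frac12\sqrt{\frac{d-1}{\alpha}}\ge(d-1)+3\left(\frac{(d-1)^2}{16}\right)^{1/3}.$$

The last step is the arithmetic–geometric mean inequality, and $3/16^{1/3}>1$. □

So the excess $N\epsilon-d$ is of order at least $d^{2/3}$ for these procedures, against $\sqrt d$ in (2.6).

*Example* 5.2. Take $d=50$ and $N=500$, the sizes of the bounding-box problem in [10, section 5], and let $\beta=10^{-3}$. The unconditional bound (1.2) certifies a risk of about $0.146$.

For $\epsilon=0.18$ and no budget restriction, $m=41$ and $\Lambda\approx2.6\cdot10^{-6}$. The procedure of section 2 returns the ordinary scenario solution with certificate $0.18$ in about $99.7\%$ of the runs. Its certificates have conditional confidence $99.9\%$, with no prior.

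With budget $L=5$, instead, $\Lambda\approx0.041$. No procedure that is valid given $\hat x$ can then guarantee, for all programs of this size, a success probability above $2.4\%$. ⋆

## 6. Conclusions.

Risk certificates can be made valid given the decision and its complexity without a prior, provided that one sometimes returns a decision that violates observed constraints. For nondegenerate convex programs with $N\epsilon\ge d$, the exact worst-case price is the factor $\theta$ in (1.5), for every budget of violations. For subsample procedures, conditioning only on the complexity has the same price in the central limit regime. We have not determined the finite-sample price of that weaker requirement, and Theorem 2.2 does not cover degenerate distributions.
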